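# Sharp Maxwell Theorems for Gaussian Tensor Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnin characterized the Gaussian tensor ensembles by independence of the entries and invariance of the law. We show that either hypothesis can be greatly reduced if the other is kept, in dimension $N\ge2$ and without any moment or density assumption. For a real symmetric tensor of order $p$ with independent entries, it suffices that the single entry $H_{1,\dots,1,2}$ has the same law in all orthonormal bases, except precisely when $N=2$ and $p=m(m+1)$. If a diagonal entry is used instead, the solutions are sums of independent stable tensors, one for each divisor of $p$. In the hermitian and self-dual classes, whose definition we amend for $p>2$, invariance of each entry separately suffices. For invariant tensors of the three classes, we find the least $k$ such that $k$-wise independence forces the Gaussian ensemble; for matrices it is $N$. For $N\ge3$ we also prove a Letac-type theorem in which only the direction of the tensor is assumed invariant.

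## 1 Introduction and main results

### 1.1 Characterizations of Gaussian ensembles

Independence and rotational symmetry rarely hold together. For random vectors, Maxwell found that only Gaussian laws have both properties. Porter and Rosenzweig [11] obtained the analogue for matrices (see also [9, 12]), and Bonnin [3, Theorem 1.8] extended it to tensors of any order. Related results for the Fourier coefficients of invariant random fields are due to Baldi, Marinucci and Varadarajan [1] and to Baldi and Trapani [2]. These theorems assume mutual independence of the coordinates and invariance of their joint law.

For vectors, much less is needed. Two independent coordinates suffice when the law is invariant. For independent variables, the work of Pólya [10] and Linnik replaces invariance by equality in law of linear forms; see [4, 7]. Letac [8] only assumes that the direction of the vector is uniform. We ask how much of each hypothesis is needed for matrices and tensors, where the group is far from transitive on the Frobenius sphere.

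**Theorem (main).** *Let $p\ge1$ and $N\ge2$. Let $H$ be a real symmetric, hermitian or self-dual hermitian random tensor, in the sense of Section 1.2. Each of the following holds if and only if $H$ belongs to the Gaussian ensemble, zero variance being allowed.*

- *(a) The entries are independent, and each entry of $U\cdot H$, taken alone, has a law that does not depend on $U$.*
- *(b) The law of $H$ is invariant and any $k_*$ entries are independent, with $k_*$ given by (1.2).*
- *(c) The law of $H$ is invariant and $H_{1,\dots,1}$ is independent of the family of the other entries.*

*The number $k_*$ cannot be lowered. For real tensors, and for matrices of the three classes, the invariance in (a) is needed only for the entry $\operatorname{Re}H_{1,\dots,1,2}$, unless $N=2$ and $p=m(m+1)$ for an integer $m\geq 1$.*

An invariant tensor with independent entries satisfies (a), (b) and (c), so each of the three statements contains the Maxwell theorem for tensors.

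### 1.2 Real and complex tensors

We identify a tensor $T$ with a real-valued polynomial $T(x)$. In each class there is a real vector space $V$ of tensors and a compact group $G$.

**Real symmetric tensors.** Here $x\in\mathbb R^N$, $G=\mathrm O(N)$, and $T(x)=\sum T_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}$ with symmetric coefficients.

**Hermitian tensors.** Here $p=2q$, $x\in\mathbb C^N$, $G=\mathrm U(N)$, and
$$T(x)=\sum_{\mathbf i,\mathbf j}T_{\mathbf i;\mathbf j}\,x_{i_1}\cdots x_{i_q}\bar x_{j_1}\cdots\bar x_{j_q}.$$
The coefficients are symmetric in $\mathbf i$, symmetric in $\mathbf j$, and satisfy $T_{\mathbf j;\mathbf i}=\overline{T_{\mathbf i;\mathbf j}}$.

**Self-dual hermitian tensors.** Here $q$ is odd, and $\mathbb C^{2N}$ is indexed by $1<1'<\dots<N<N'$. Let $\mathsf J$ be the antilinear map with $\mathsf Je_i=e_{i'}$ and $\mathsf Je_{i'}=-e_i$. We keep the hermitian tensors with $T\circ\mathsf J=T$. The group $G=\mathrm{Sp}(2N)$ consists of the unitary maps commuting with $\mathsf J$.

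**Similarity transformations.** The group acts by $(U\cdot T)(x)=T(Ux)$ and preserves the Frobenius norm $\|\cdot\|$. A random tensor is *invariant* if $U\cdot H$ has the law of $H$ for all $U\in G$.

**Entries.** The symmetries identify some real and imaginary parts of coefficients up to sign, and force others to vanish. We keep one representative of each nonvanishing class and call these $D=\dim V$ real numbers the *entries*. Up to positive factors, the entries of $H$ are its coordinates $X_a=\langle H,E_a\rangle$ in an orthonormal basis $E_1,\dots,E_D$ of $V$. We let $E_1,\dots,E_N$ correspond to the diagonal entries $T(e_1),\dots,T(e_N)$. We write $E_*$ for the basis vector corresponding to
$$\xi(T)=\operatorname{Re}T_{1,\dots,1,2}.$$

**Remark 1.1.** The real tensors, the three classes of matrices, and the group actions are those of [3]. For $p>2$, a hermitian tensor is defined in [3] as a fully symmetric real tensor plus $\mathrm i$ times a fully antisymmetric one. That space is not stable under $\mathrm U(N)$: it forces $T_{1,\dots,1,2}$ to be real, whereas $\operatorname{diag}(1,\mathrm i,1,\dots,1)$ multiplies this coefficient by $-\mathrm i$. The self-dual space of [3] has the same defect, with an imaginary unit quaternion in place of $\mathrm i$. This is why we use the spaces above.

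### 1.3 Gaussian and stable tensor ensembles

**Gaussian ensembles.** Set $\mathcal I(x)=|x|^p$ for even $p$, and $\mathcal I=0$ for odd $p$. We say that $H$ belongs to the *Gaussian ensemble* if it is Gaussian with mean $\beta\mathcal I$ and covariance $\gamma\,\mathrm{Id}_V$, for some $\beta\in\mathbb R$ and $\gamma\ge0$. For $\gamma>0$ its density is proportional to $\exp(-\|H-\beta\mathcal I\|^2/2\gamma)$. Such a tensor is invariant and has independent entries.

In the real case $\langle H,\mathcal I\rangle$ is the paired trace, so this agrees with the second form of the density in [3, Theorem 1.8]. The tensor of [3, Definition 1.1] should be replaced by our $\mathcal I$: for $p=4$ and $N=2$ it gives $x_1^4+x_1^2x_2^2+x_2^4$, which is not invariant.

**Stable ensembles.** For a multi-index $\nu$, put $\Gamma_\nu=|\nu|!/\prod_i\nu_i!$. Let $m$ divide $p$. A *stable tensor of step $m$* is a real symmetric tensor
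$$H^{(m)}(x)=\sum_{|\nu|=p/m}\Gamma_\nu^{m/2}\,\zeta_\nu\,x^{m\nu},\tag{1.1}$$
where the $\zeta_\nu$ are i.i.d., are symmetric if $m$ is odd, and satisfy $\mathbb Ee^{\mathrm it\zeta_\nu}=\exp(-c_mt^{2/m})$ for $t\ge0$ and some $c_m\in\mathbb C$. Thus $\zeta_\nu$ is strictly stable of index $2/m$, possibly degenerate. Step $1$ is the centered Gaussian ensemble. Step $2$ has shifted Cauchy coefficients and includes the constants $\beta\mathcal I$.

### 1.4 Maxwell theorems

**Invariance of one entry.** Call $(N,p)$ *exceptional* if $N=2$ and $p=m(m+1)$ for an integer $m\ge1$.

**Theorem 1.2.** *Let $N\ge2$, and let $H$ have independent entries, in any of the three classes. Suppose that the law of $\xi(U\cdot H)$ does not depend on $U\in G$. Then $H$ is Gaussian, with mean in $\mathbb R\mathcal I$. It belongs to the Gaussian ensemble if either*

1. *$H$ is real or $p=2$, and $(N,p)$ is not exceptional; or*
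2. *the variance of each entry of $U\cdot H$ does not depend on $U$.*

*In case 1, the conclusion fails for every exceptional pair.*

The choice of the entry matters. The first diagonal entry of $U\cdot H$ is $H(Ue_1)$, and it leads to a different answer.

**Theorem 1.3.** *Let $N\ge2$, and let $H$ be real symmetric with independent entries. The law of $H(x)$ is the same for all unit vectors $x$ if and only if $H$ has the law of*
$$\sum_{m\mid p}H^{(m)},$$
*where the $H^{(m)}$ are independent stable tensors of step $m$. If moreover $p\ge2$ and $\mathbb E|H_{1,\dots,1}|^{2/\ell}<\infty$, with $\ell$ the least prime factor of $p$, then $H$ belongs to the Gaussian ensemble. No smaller exponent suffices.*

**Partial independence.** Let $r=N(N-1)/2$, $N^2-1$ and $N(2N+1)$ in the real, hermitian and self-dual class respectively. Put
$$k_*=\begin{cases}2&\text{if }p=1,\\ N&\text{if }p=2,\\ D-r&\text{if }p\ge3.\end{cases}\tag{1.2}$$
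For real tensors of order $p\ge2$ this reads $k_*=\binom{N+p-1}{p}-\binom N2$.

**Theorem 1.4.** *Let $N\ge2$, and let $H$ be invariant, in any of the three classes. Then $H$ belongs to the Gaussian ensemble if either*

1. *any $k_*$ entries are independent; or*
2. *$H(e_1)$ is independent of the family of the other entries.*

*In each class and for each $N\geq 2$ and admissible $p$, there is an invariant non-Gaussian tensor in which any $k_*-1$ entries are independent.*

The main theorem follows from Theorems 1.2 and 1.4.

**Letac extension.** The extension of Letac's theorem in [3, Section 2.3] assumes that $H/\|H\|$ is uniform on the whole Frobenius sphere, and it is asked there whether the Maxwell theorem can be recovered from it. The following version only assumes invariance under $G$. For $N\ge3$ it contains both results.

**Theorem 1.5.** *Let $N\ge3$, and let $H$ be almost surely nonzero, in any of the three classes. Suppose that $H/\|H\|$ is invariant, and that each of $H(e_1)$ and $H(e_2)$ is independent of the family of all the other entries. Then $H$ belongs to the Gaussian ensemble.*

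We do not treat $N=2$ in this last theorem. For vectors it fails there [8].

## 2 Proof of the Maxwell theorems

### 2.1 Warm-up: the group action

Write $\mathbb Fx$ for $\mathbb Rx$, $\mathbb Cx$ or $\mathbb Cx+\mathbb C\mathsf Jx$, according to the class. The pairs $(Ue_1,Ue_2)$, $U\in G$, are exactly the pairs $(x,y)$ of unit vectors with $y\perp\mathbb Fx$. Let $U_\theta\in G$ be the rotation by $\theta$ in the plane $(e_1,e_2)$, and also in $(e_{1'},e_{2'})$ in the self-dual class. Differentiation gives
$$p\,\xi(U\cdot T)=\partial_yT(x),\qquad (x,y)=(Ue_1,Ue_2).\tag{2.1}$$

**Lemma 2.1.** *Let $N\ge2$.*

1. *The tensors that are constant on the unit sphere are the multiples of $\mathcal I$. No $E_a$ is one of them.*
2. *If $\xi(U\cdot T)$ does not depend on $U$, then $T\in\mathbb R\mathcal I$.*
3. *The orbit of $E_1$ spans $V$. Hence an operator that commutes with $G$ and has $E_1$ as an eigenvector is scalar.*

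*Proof.* The first claim follows from homogeneity, and from the fact that $\mathcal I$ is zero or has at least two nonzero entries.

In the second, changing $y$ into $-y$ in (2.1) shows that the constant is zero. So $T$ is constant on each circle $\cos\theta\,x+\sin\theta\,y$ with $x,y$ unit and $y\perp\mathbb Fx$. Fix a unit vector $x$. Any unit vector $x'$ equals $\cos\theta\,x''+\sin\theta\,y$ for some unit vectors $x''\in\mathbb Fx$ and $y\perp\mathbb Fx$. Hence $T(x')=T(y)=T(x)$.

For the third, a tensor orthogonal to the orbit of $E_1$ vanishes at every $Ue_1$, so it is zero. ∎

### 2.2 Invariance of one entry

We use Cramér's theorem: if a sum of independent real variables is Gaussian, so is each term, constants being counted as Gaussian [4]. We also need two intermediate results, proved after the theorem.

**Proposition 2.2.** *Let $Z_0,\dots,Z_n$ be independent real variables. Let $c=(c_0,\dots,c_n)$ be a smooth curve on the unit sphere, with $c(0)=(1,0,\dots,0)$ and $c'(0)\ne0$. Suppose that $c_0$ has a simple zero and that the law of $\sum_bc_b(\theta)Z_b$ does not depend on $\theta$. Then $Z_0$ is Gaussian.*

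For a polynomial $Q$ in $u\in\mathbb R^N$ and for $w\in\mathbb R^N$, set
$$L_wQ=\partial_w^2Q+\sum_i\frac{w_i^2}{u_i}\,\partial_iQ,\qquad s=u_1+\dots+u_N.$$
If $\sum_iw_i=0$, then $\partial_ws=0$, and therefore
$$L_w(s^jS)=s^jL_wS+js^{j-1}S\sum_i\frac{w_i^2}{u_i}.\tag{2.2}$$

**Lemma 2.3.** *Let $N\geq2$ and $p\geq1$. There is a nonzero homogeneous polynomial $R$ of degree $p$ with $L_wR=0$ whenever $\sum_iw_i=0$ if and only if $(N,p)$ is exceptional.*

*Proof of Theorem 1.2.* **Gaussianity and mean.** We have $\langle U_\theta\cdot H,E_*\rangle=\sum_bc_b(\theta)X_b$, where $c_b(\theta)=\langle U_\theta\cdot E_b,E_*\rangle$ is a row of an orthogonal matrix. On the circle $U_\theta e_1$, the polynomial $E_*$ is a nonzero multiple of $\cos^{p-1}\theta\sin\theta$. By (2.1),
$$c_*(\theta)=\frac{d}{d\theta}\bigl(\cos^{p-1}\theta\sin\theta\bigr).$$
This function has a simple zero where $\sin^2\theta=1/p$. Also $|c'(0)|^2=-c_*''(0)=3p-2\ne0$. By Proposition 2.2, $\xi(H)$ is Gaussian.

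Hence $\xi(U\cdot H)=\sum_b\xi(U\cdot E_b)X_b$ is Gaussian for every $U$. By Lemma 2.1, each coefficient $\xi(U\cdot E_b)$ is nonzero for some $U$. Cramér's theorem shows that every $X_b$ is Gaussian. Lemma 2.1(2), applied to $\mathbb EH$, gives $\mathbb EH\in\mathbb R\mathcal I$.

**Variances in case 2.** The covariance matrix $\Sigma$ of $H$ is diagonal. That of $U\cdot H$ has the same diagonal and the same Hilbert–Schmidt norm, so it equals $\Sigma$. Thus $\Sigma$ commutes with $G$, and it is scalar by Lemma 2.1(3).

**Variances for real tensors.** Write $H(x)=\sum_{|\alpha|=p}Y_\alpha x^\alpha$, so that the orthonormal coordinates are $Y_\alpha/\sqrt{\Gamma_\alpha}$. Put $Q(u)=\sum_\alpha\operatorname{Var}(Y_\alpha)u^\alpha$. The covariance is scalar exactly when $Q$ is a multiple of $s^p$.

If no $x_i$ vanishes, set $u_i=x_i^2$ and $w_i=x_iy_i$. Then
$$\operatorname{Var}\partial_yH(x)=\sum_\alpha\operatorname{Var}(Y_\alpha)\Bigl(\sum_i\frac{\alpha_iw_i}{u_i}\Bigr)^2u^\alpha=L_wQ(u).$$
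Moreover $|x|^2=s$, $\langle x,y\rangle=\sum_iw_i$ and $|y|^2=\sum_iw_i^2/u_i$. By homogeneity and continuity, this variance equals a constant $p\gamma$ on all orthonormal pairs if and only if
$$L_wQ=p\gamma\,s^{p-1}\sum_i\frac{w_i^2}{u_i}\qquad\text{whenever }\sum_iw_i=0.$$
By (2.2), this says that $L_w(Q-\gamma s^p)=0$. If $(N,p)$ is not exceptional, Lemma 2.3 gives $Q=\gamma s^p$.

If $(N,p)$ is exceptional, take $R$ as in the lemma. It is not a multiple of $s^p$, by (2.2). For small $\varepsilon\neq0$, the coefficients of $s^p+\varepsilon R$ are positive. Independent centered Gaussian $Y_\alpha$ with these variances give a counterexample.

**Variances for complex and quaternionic matrices.** View $H$ as a hermitian $N\times N$ matrix over $\mathbb C$ or $\mathbb H$. By hypothesis, $\operatorname{Re}(x^*Hy)$ has the same variance $v$ for all orthonormal pairs. The pairs $(e_i,e_j\lambda)$ with $|\lambda|=1$ show that each real component of $H_{ij}$, $i\ne j$, has variance $v$. The pair $(e_i+e_j,e_i-e_j)/\sqrt2$ gives
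$$\operatorname{Var}H_{ii}+\operatorname{Var}H_{jj}=4v.$$
For $N\ge3$ this forces $\operatorname{Var}H_{ii}=2v$, so the covariance is scalar. For $N=2$, the coefficients of $H_{11}$ and $H_{22}$ in $\operatorname{Re}(x^*Hy)$ are opposite. Giving these entries the variances $2v\pm\varepsilon$ yields a counterexample. ∎

*Proof of Proposition 2.2.* Discard the indices with $c_b\equiv0$. Let $\varphi_b$ be the characteristic function of $Z_b$, and choose $\delta>0$ such that no $\varphi_b$ vanishes on $[-\delta,\delta]$. Put $\psi_b=-\log|\varphi_b|^2$. For a smooth probability density $\omega$ supported in $(1/2,1)$, let
$$\Psi_b(t)=\int\psi_b(vt)\,\omega(v)\,dv,\qquad \mu=\int v^2\omega(v)\,dv.$$
The functions $\Psi_b$ are even and nonnegative, vanish at $0$, and are smooth on $0<|t|<\delta$. The hypothesis gives
$$\Psi_0(t)=\sum_b\Psi_b(c_b(\theta)t),\qquad |t|<\delta.\tag{2.3}$$

We first prove that the variances are finite. Fix $t\in(0,\delta)$ and a simple zero $\theta_0$ of $c_0$. The terms of (2.3) with $c_b(\theta_0)\ne0$ are smooth near $\theta_0$. Hence so is the sum of the remaining terms. That sum is nonnegative and vanishes at $\theta_0$, so it is $O((\theta-\theta_0)^2)$. It dominates $\Psi_0(c_0(\theta)t)$, and since the zero is simple,
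$$\Psi_0(\eta)=O(\eta^2)\qquad(\eta\to0).$$
By (2.3), at a value of $\theta$ with $c_b(\theta)\ne0$, the same holds for every $\Psi_b$. If $Z_b'$ is an independent copy of $Z_b$, then $\psi_b(t)\ge\mathbb E[1-\cos t(Z_b-Z_b')]$. Fatou's lemma now shows that $\sigma_b^2=\operatorname{Var}Z_b$ is finite. Consequently $\Psi_b(\eta)=\mu\sigma_b^2\eta^2+o(\eta^2)$.

Next we expand (2.3) at $\theta=0$. Since $c$ lies on the sphere, $c_0(\theta)=1-|c'(0)|^2\theta^2/2+o(\theta^2)$. The terms of order $\theta^2$ give
$$\tfrac12|c'(0)|^2\,t\,\Psi_0'(t)=\mu t^2\sum_{b\ne0}\sigma_b^2c_b'(0)^2,\qquad0<t<\delta.$$
So $\Psi_0$ is a multiple of $t^2$, necessarily $\mu\sigma_0^2t^2$. Letting $\omega$ concentrate at $1$, we obtain $|\varphi_0(t)|^2=e^{-\sigma_0^2t^2}$ near $0$. Thus $Z_0-Z_0'$ has the moments of a Gaussian variable and is Gaussian. By Cramér's theorem, so is $Z_0$. ∎

*Proof of Lemma 2.3.* If $S$ is homogeneous of degree $d$, Euler's identity gives
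$$(L_wS)(w)=d^2S(w)\tag{2.4}$$
at every $w$ with nonzero coordinates.

Let $N\ge3$, and suppose that $R=s^jS$ is a nonzero solution, with $S$ not divisible by $s$. Choose $u$ on the hyperplane $s=0$ such that $S(u)$, $u_1+u_2$ and all $u_i$ are nonzero. By (2.2),
$$sL_wS+jS\sum_iw_i^2/u_i=0.$$
Evaluating at $u$ with $w=e_1-e_2$ gives $j=0$. Then the choice $w=u$ and (2.4) give $p^2S(u)=0$, a contradiction.

Let $N=2$, so that we may take $w=(1,-1)$. The operator $M=u_1u_2L_w$ preserves the homogeneous polynomials of each degree. By (2.2), $M(s^jS)=s^j(MS+jS)$. So in degree $p$ it preserves the flag formed by the multiples of $s^j$, $0\le j\le p$. The $j$-th quotient of this flag is identified with $\mathbb R$ by $s^jS\mapsto S(w)$. By (2.4), $M$ acts on it as multiplication by
$$j-(p-j)^2.$$
Hence $M$ is singular exactly when $j=m^2$ with $m=p-j$ for some $j$, that is, when $p=m^2+m$. ∎

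### 2.3 Partial independence

We again state two intermediate results first.

**Lemma 2.4.** *With $\varepsilon=1/(2p)$ and $dU$ the Haar probability measure,*
$$\sup_{\|T\|=1}\int_G|T(Ue_1)|^{-\varepsilon}\,dU<\infty.\tag{2.5}$$
*Moreover, if $H$ is invariant and $H(e_1)$, $H(e_2)$ are independent, then $\|H\|$ has finite moments of all orders.*

**Lemma 2.5.** *If $p\ge3$, then $k_*\ge3$, and every orbit contains a tensor with at most $k_*$ nonzero entries.*

*Proof of Theorem 1.4.* Under either hypothesis, $X_1$ is independent of each other $X_b$. By Lemma 2.4, the joint cumulants $K_n(T_1,\dots,T_n)$ of the variables $\langle H,T_i\rangle$ exist. They are invariant symmetric multilinear forms on $V$. By Lemma 2.1, the mean is a multiple of $\mathcal I$ and the covariance is scalar. Gaussian laws are determined by their moments, so it remains to prove that $K_n=0$ for $n\ge3$.

Recall that a joint cumulant vanishes when its arguments split into two nonempty independent families. Let $A$ be the antisymmetric operator on $V$ given by an element of the Lie algebra of $G$. The function $K_n(e^{\theta A}E_a,\dots,e^{\theta A}E_a)$ is constant, and its second derivative at $0$ gives
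$$K_n(E_a,\dots,E_a,A^2E_a)+(n-1)K_n(E_a,\dots,E_a,AE_a,AE_a)=0.$$
Write $\kappa_n(X_a)=K_n(E_a,\dots,E_a)$. If $X_a$ is independent of each other $X_b$, the last identity becomes
$$\|AE_a\|^2\kappa_n(X_a)=(n-1)K_n(E_a,\dots,E_a,AE_a,AE_a).\tag{2.6}$$
Here $AE_a\perp E_a$. We can choose $A$ with $AE_a\ne0$, by Lemma 2.1(1), because the identity component of $G$ is transitive on the unit sphere.

**Case 2.** The right side of (2.6) vanishes for $a=1$, so $\kappa_n(X_1)=0$. The mixed cumulants involving $X_1$ also vanish, so $K_n(E_1,\cdot,\dots,\cdot)=0$. By invariance the same holds along the orbit of $E_1$, which spans $V$.

**Case 1.** Suppose first that $p\ge3$, so that any three entries are independent. The right side of (2.6) is a combination of terms $K_n(E_a,\dots,E_a,E_b,E_c)$ with $b,c\ne a$, and these vanish. So $\kappa_n(X_a)=0$ for all $a$. For a tensor $T=\sum t_aE_a$ with at most $k_*$ nonzero entries, independence gives
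$$K_n(T,\dots,T)=\sum_at_a^n\kappa_n(X_a)=0.\tag{2.7}$$
By Lemma 2.5 and invariance, $K_n=0$.

If $p\le2$, let $A$ generate $U_\theta$. By (2.1), $AE_1$ is a nonzero multiple of $E_*$. Pairwise independence and (2.6) give $\kappa_n(X_1)=0$, and by invariance the same holds for all diagonal entries. Every vector can be moved to a multiple of $E_1$, and every matrix to a diagonal one. So (2.7) again gives $K_n=0$.

**Optimality.** For $p=1$, take the uniform law on the sphere. Let $p\ge2$ and $k=k_*-1$. We claim that the orbit $G\cdot F$ of a $k$-dimensional subspace $F\subset V$ lies in the zero set of a nonzero polynomial.

For $p=2$, the polynomials $\operatorname{Tr}T,\dots,\operatorname{Tr}T^N$ are algebraically independent on $V$, but dependent on $F$ because $k<N$. This proves the claim. For $p\ge3$, the orbits of $G$ are those of $\mathrm O(N)$, $\mathrm{SU}(N)$ or $\mathrm{Sp}(2N)$, a group of dimension $r$. So $G\cdot F$ is semialgebraic of dimension at most $r+k<D$, which again proves the claim.

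Multiply these polynomials over all coordinate subspaces $F$ of dimension $k$, square the product, and average it over $G$. We obtain a nonzero invariant polynomial $P$ vanishing on every such $F$.

Let $g$ be the standard Gaussian density on $V$, and let $\chi\ne0$ be a real, smooth, radial function with compact support. For small $\eta>0$, the function
$$f=g+\eta\,P(\partial)\chi$$
is positive and invariant. Its Fourier transform is $e^{-\|T\|^2/2}+\eta P(-\mathrm iT)\widehat\chi(T)$, which agrees with that of $g$ on each $F$. So $f$ is a probability density under which any $k$ coordinates are independent standard Gaussians. It differs from $g$ but equals $g$ outside a compact set, so it is not Gaussian. ∎

*Proof of Lemma 2.4.* Let $Z$ be a standard Gaussian vector in the space of the variable $x$. The Carbery–Wright inequality [5] states that, for a nonzero real polynomial $T$ of degree at most $p$,
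$$\mathbb P\bigl(|T(Z)|\le\eta\,\|T(Z)\|_{L^2}\bigr)\le Cp\,\eta^{1/p}.$$
As all norms on $V$ are equivalent, $\mathbb E|T(Z)|^{-\varepsilon}$ is bounded over $\|T\|=1$. Polar coordinates give (2.5).

The rest follows Fernique's argument [6]. By (2.5), there is $c\in(0,1)$ such that, for every unit tensor $T$, both $|T(Ue_1)|$ and $|T(Ue_2)|$ exceed $c$ with Haar probability at least $1/2$. Invariance and independence give
$$\mathbb P(\|H\|>t/c)\le2\,\mathbb P\bigl(|H(e_1)|>t,\ |H(e_2)|>t\bigr)\le2\,\mathbb P(\|H\|>t)^2.$$
Choose $t_0>0$ with $\mathbb P(\|H\|>t_0)\le1/4$. Iterating gives $2\,\mathbb P(\|H\|>t_0c^{-n})\le2^{-2^n}$, so all moments are finite. ∎

*Proof of Lemma 2.5.* We imitate the variational proof of the spectral theorem. For $i=1,\dots,N$, let $u_i$ maximize $T$ among the unit vectors orthogonal to $\mathbb Fu_1,\dots,\mathbb Fu_{i-1}$. Replace $T$ by $U\cdot T$, where $Ue_i=u_i$. The first-order conditions at $e_i$ give
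$$T_{i,\dots,i,j}=0\qquad\text{for every unprimed }i\text{ and every index }j>i.$$
These are $N(N-1)/2$, $N(N-1)$ and $2N^2$ real conditions in the three classes.

They persist when $u_j$ is multiplied by a phase $e^{\mathrm i\theta_j}$. In the hermitian class, keep $u_1$ fixed. Then $T_{j,\dots,j;\,j,\dots,j,1}$ is multiplied by $e^{\mathrm i\theta_j}$, and we make it real for $j=2,\dots,N$. In the self-dual class, $T_{j,\dots,j;\,j,\dots,j,j',j'}$ is multiplied by $e^{4\mathrm i\theta_j}$, and we make it real for $j=1,\dots,N$. We now have $r$ conditions in each class.

These conditions concern $r$ distinct entries. This is clear in the real class. In the other classes, up to reordering within the tuples, the symmetries relate $(\mathbf i;\mathbf j)$ only to $(\mathbf j;\mathbf i)$ and, in the self-dual class, to the two pairs obtained by exchanging primed and unprimed indices. In each pair used above, $\mathbf i$ is constant and unprimed while $\mathbf j$ is not constant. No nontrivial symmetry preserves this form. So the coefficients used are unrelated, and their real and imaginary parts are unconstrained.

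At most $D-r$ entries remain. They include $T(e_1)$, $T(e_2)$ and $\operatorname{Re}T_{2,\dots,2,1}$, so $k_*\ge3$. ∎

**Remark 2.6.** For $p\ge2$, the weakenings in (a) and (b) cannot be made together. In the optimality argument, replace $P(T)$ by $P(T)\prod_a\langle T,E_a\rangle$. The resulting law is not Gaussian. Yet any $D-1$ entries are independent, and every $\langle U\cdot H,E_a\rangle$ is standard Gaussian.

### 2.4 Letac extension

As in [8], the tool is the Mellin transform.

*Proof of Theorem 1.5.* Put $Y=H-X_1E_1$, which is independent of $X_1$. By (2.5) and invariance of the direction,
$$\mathbb E\bigl(\|H\|/|X_i|\bigr)^\varepsilon<\infty,\qquad i=1,2.$$
In particular $X_1\ne0$ and $Y\ne0$ almost surely. By independence, $\mathbb E\|Y\|^\varepsilon$ and $\mathbb E|X_1|^{-\varepsilon}$ are finite.

Let $G_i$ be the stabilizer of $e_i$, and let $U\in G_1$. Then $U$ fixes $E_1$. Since $Y/|X_1|$ is a function of $H/\|H\|$, it has the same law as $U\cdot Y/|X_1|$. Take a bounded measurable $f\ge0$ and $0<z<\varepsilon$. After cancelling the factor $\mathbb E|X_1|^{-z}$, we get
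$$\mathbb E\bigl[f(Y/\|Y\|)\,\|Y\|^z\bigr]=\mathbb E\bigl[f(U\cdot Y/\|Y\|)\,\|Y\|^z\bigr].$$
A measure on $(0,\infty)$ is determined by its Mellin transform on an interval of convergence. So $U\cdot Y$ has the law of $Y$, and $H$ is invariant under $G_1$. In the same way it is invariant under $G_2$.

These two subgroups generate $G$. Indeed, as $N\ge3$, an element of $G_1$ moves any given unit vector into $\mathbb Fe_1+\mathbb Fe_3$, and an element of $G_2$ then moves it to $e_1$. The generated group is thus transitive on the sphere and contains $G_1$, so it is $G$. Therefore $H$ is invariant, and Theorem 1.4(2) applies. ∎

**Remark 2.7.** Two entries are needed. If $W$ is a standard Gaussian tensor, then $W/|W(e_1)|$ has an invariant direction, and its first diagonal entry is a random sign independent of the other entries.

## 3 Complete family of solutions for a diagonal entry

We prove Theorem 1.3. For a stable tensor (1.1), a unit vector $x$ and $t\ge0$,
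$$\mathbb Ee^{\mathrm itH^{(m)}(x)}=\exp\Bigl(-c_mt^{2/m}\sum_\nu\Gamma_\nu x^{2\nu}\Bigr)=\exp(-c_mt^{2/m}).$$
The signs of the $x^{m\nu}$ play no role, because $m$ is even or $\zeta_\nu$ is symmetric. This proves one implication.

Conversely, let $H(x)=\sum_{|\alpha|=p}Y_\alpha x^\alpha$ have independent coefficients with characteristic functions $\varphi_\alpha$. Suppose that $H(x)$ has characteristic function $\varphi$ for every unit $x$. Then
$$\varphi(t|x|^p)=\prod_\alpha\varphi_\alpha(tx^\alpha),\qquad x\in\mathbb R^N,\ t\in\mathbb R.\tag{3.1}$$
We eliminate unknown functions by differentiation, as in the classical proof of the Darmois–Skitovich theorem [7].

### 3.1 The diagonal entry

Let $t_0\in(0,\infty]$ be the first positive zero of $\varphi$. On the convex set $\{x\in[0,\infty)^N:|x|^p<t_0\}$, no factor of (3.1) with $t=1$ vanishes. Write $\varphi=e^{-\psi}$ and $\varphi_\alpha=e^{-\psi_\alpha}$, with continuous logarithms vanishing at $0$. On this set,
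$$\psi(|x|^p)=\sum_\alpha\psi_\alpha(x^\alpha).\tag{3.2}$$

Take $x=e^{\tau/p}(1,e^\rho,0,\dots,0)$, and put $F(y)=\psi(e^y)$ and $h(\rho)=\frac p2\log(1+e^{2\rho})$. Then (3.2) expresses $F(\tau+h(\rho))$ as a sum of continuous functions of $\tau+k\rho$, $0\le k\le p$. In the sense of distributions,
$$\mathcal L\bigl[F(\tau+h(\rho))\bigr]=0,\qquad\mathcal L=\prod_{k=0}^p(\partial_\rho-k\partial_\tau).\tag{3.3}$$
In the coordinates $y=\tau+h(\rho)<\log t_0$ and $\rho\in\mathbb R$, this reads $\sum_{j\le p+1}a_j(\rho)F^{(j)}(y)=0$. The leading coefficient $a_{p+1}=\prod_k(h'-k)$ is not identically zero. Integrating against a suitable test function of $\rho$ gives a nontrivial linear differential equation with constant coefficients. So $F$ is a finite sum of terms $P_z(y)e^{zy}$, with $z\in\mathbb C$ and $P_z$ a polynomial.

The solutions of (3.3) form a vector space stable under $d/dy$. Hence $e^{zy}$ is a solution whenever $P_z\ne0$, and $ye^{zy}$ is a solution whenever $P_z$ is not constant. For $\rho<0$, the binomial series gives
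$$\mathcal L\bigl[e^{z(\tau+h(\rho))}\bigr]=e^{z\tau}\sum_{j\ge0}b_j(z)e^{2j\rho},\qquad b_j(z)=\binom{pz/2}{j}\prod_{k=0}^p(2j-kz).$$
If $P_z\ne0$, then all $b_j(z)$ vanish. For large $j$ the product is nonzero, so $pz/2$ is a nonnegative integer and $z$ is a simple zero of $b_j$. Differentiating the series in $z$ shows that $ye^{zy}$ is not a solution. Thus $P_z$ is constant.

If $z\ne0$, then $b_1(z)=0$ gives $z=2/m$ for an integer $m\geq1$, and $m$ divides $p$ because $pz/2$ is an integer. The exponent $z=0$ is excluded by $\psi(0)=0$. Therefore
$$\psi(t)=\sum_{m\mid p}c_mt^{2/m},\qquad0\le t<t_0.$$
This is bounded on bounded intervals, so continuity of $\varphi$ forces $t_0=\infty$.

### 3.2 The other entries

Write $m\mid\alpha$ if $m$ divides every $\alpha_i$. We claim that
$$\psi_\alpha(t)=\sum_{m\mid\alpha}c_m\Gamma_{\alpha/m}\,t^{2/m},\qquad t\ge0.\tag{3.4}$$
Let $\chi_\alpha$ be the difference of the two sides. By (3.2) and the multinomial theorem, $\sum_\alpha\chi_\alpha(e^{\langle\alpha,y\rangle})=0$ for $y\in\mathbb R^N$.

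The multi-indices all have sum $p$, so no two are proportional. Fix $\alpha$. For each $\alpha'\ne\alpha$, differentiate in a direction orthogonal to $\alpha'$ but not to $\alpha$. It follows that a distributional derivative of $\chi_\alpha\circ\exp$ vanishes, so this function is a polynomial. It tends to $0$ at $-\infty$, hence it is zero. This proves (3.4).

### 3.3 The stable components

Let $m\mid p$ and $\alpha=(p-m,m,0,\dots,0)$. The greatest common divisor of the $\alpha_i$ is $m$, so by (3.4),
$$\varphi_\alpha(n^{-m/2}t)^n\longrightarrow\exp\bigl(-c_m\Gamma_{\alpha/m}t^{2/m}\bigr)\qquad(n\to\infty,\ t\ge0).$$
By Lévy's continuity theorem and a rescaling, $\exp(-c_mt^{2/m})$ is the restriction to $t\ge0$ of a characteristic function.

Let $m$ be odd. Apply (3.1) to a unit vector $x=(x_1,x_2,0,\dots,0)$ with $x_1<0<x_2$, and use $\varphi_\alpha(-t)=\overline{\varphi_\alpha(t)}$. Comparing the coefficients of $t^{2/m}$ in the logarithms gives
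$$c_m=(1-\lambda)c_m+\lambda\bar c_m,\qquad\lambda=\sum_{|\nu|=p/m,\ \nu_1\text{ odd}}\Gamma_\nu x^{2\nu}>0.$$
So $c_m$ is real, and the corresponding law is symmetric.

There are therefore independent stable tensors $H^{(m)}$ with parameters $c_m$. Their sum has independent coefficients, with the laws given by (3.4). It thus has the law of $H$.

Finally, $H(e_1)$ is distributed as a sum of independent variables $\zeta^{(m)}$, one for each $m\mid p$. If it has a finite moment of order $2/\ell$, so does each term. A nonconstant stable variable of index $2/m<2$ has finite absolute moments of positive order exactly below $2/m$, and $2/m\le2/\ell$ for every divisor $m\ge2$. So $\zeta^{(m)}$ is constant for $m\ge2$, and this constant is zero unless $m=2$. Hence $H$ has the law of $H^{(1)}+\beta\mathcal I$. A nondegenerate stable tensor of step $\ell$ shows that the exponent cannot be lowered. ∎
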